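\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{prop}[theo]{\bf Proposition}
\newtheorem{cory}[theo]{\bf Corollary}
\newtheorem{lem}[theo]{\bf Lemma}
\newtheorem{defn}[theo]{\bf Definition}
\newcommand{\QED}{\hfill\vrule depth0pt height6pt width6pt\vspace{4mm}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{Stability of Large Flocks with a Few Reweighted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a string of $N$ damped oscillators that follow a leader, let each agent give weight $1-\rho$ to the neighbor in front and weight $\rho\in[0,1)$ to the neighbor behind, in position and velocity alike. Unless $\rho=\frac12$, an oscillation of the leader can reach the last agent amplified by a factor of order $R^N$, with $R>1$. We ask how much of this can be undone if $m$ agents, at places of our choosing, may use other values of $\rho$, while the feedback gains stay the same. The least amplification is of order $(m+1)R^{N/(2m+1)}$ if $\rho<\frac12$ and of order $(m+1)R^{N/(m+1)}$ if $\rho>\frac12$, with constants independent of \emph{both} $N$ and $m$. So any unbounded number of such agents suffices to remove the exponential growth, but linear growth needs a positive fraction of the flock. No nearest neighbor weights of this kind give less than linear growth.
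\end{abstract}

\section{Introduction}\label{chap:intro}

Consider a line of cars in which every driver watches the car in front and the car behind, and divides his attention between them in the ratio $1-\rho$ to $\rho$. Veerman \cite{V} studied the largest factor $A_N$ by which an oscillation of the leader is magnified at the last of $N$ followers. He showed that $A_N$ grows exponentially in $N$ for every $\rho\in[0,1)$ other than $\frac12$. For $\rho=\frac12$ it grows linearly \cite{VSO,VST}, and he suggested that linear growth is the best one can hope for.

In that dichotomy all agents behave alike. Suppose instead that we are handed an asymmetric flock and may retrain $m$ of its members. They get no new sensors, no link to the leader and no new gains. They only divide their attention differently. How small can $A_N$ be made?

We answer this up to a constant factor, for all $N$ and $m$ at once. If the original flock has $A_N$ of order $R^N$, the optimum is of order
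\[
(m+1)\,R^{N/(2m+1)}\quad(\rho<\tfrac12),\qquad\qquad (m+1)\,R^{N/(m+1)}\quad(\rho>\tfrac12).
\]
The exponential and the linear growth of \cite{V} are the two ends, $m=0$ and $m=N-1$, of this law. Changing one weight in a forward looking flock replaces the amplification by its cube root, and no single change does better. Polynomial growth requires $m$ to be at least of order $N/\log N$, and that many agents suffice.

The two exponents have different origins. A backward looking flock behaves like a very heavy mass on a spring, and the best we can do is cut it into $m+1$ lighter pieces. A forward looking flock amplifies a fixed band of frequencies. There each reweighted agent can create one slow mode, of frequency $\omega$ say, which attenuates that band by a factor $\omega^2$ but resonates with height $1/\omega$. In both cases the slow modes must be kept apart, or their resonances reinforce one another. This is the source of the factor $m+1$. The precise statement, on which both lower bounds rest, is that for \emph{arbitrary} weights the $j$-th eigenvalue of the Laplacian is at least a constant times $(j/A_N)^2$.

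The closest earlier work is that of Herman, Martinec, Hur\'ak and \v{S}ebek \cite{HMHS,HMHS2}. They let the weights vary along the flock, allow general agent dynamics with two integrators, and prove exponential growth when the spectrum stays away from zero. That covers flocks in which all agents look forward by a fixed margin, but a single reweighted agent can destroy the hypothesis. We use their product formula for the frequency response. Lower bounds from Bode and Poisson integrals appear in \cite{SPH,MB}, and our use of Harnack's inequality is in that tradition. The impulse response of the unaltered asymmetric flock is studied in \cite{VT,TVS}.

That heterogeneity can help is also known. Mistuning improves the stability margin \cite{BMH}, and a small share of automated cars can stabilize traffic \cite{CSSW,BT}. Pates \cite{Pa} shows that amplification can be removed altogether if every agent has its own freely designed dynamic controller, so our lower bounds depend on changing only the weights. For the model of \cite{V} we know of no published estimate of the optimum in terms of $m$.

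The model is set up in Section \ref{chap:model} and the results are stated in Section \ref{chap:stability}. Section \ref{chap:slow} proves the eigenvalue inequality, Section \ref{chap:lower} the lower bounds, and Section \ref{chap:examples} gives the matching examples. Section \ref{chap:impulse} treats a kick of the leader. Four estimates are deferred to the Appendix.

\vskip .1in
\noindent{\bf Notational Conventions:} The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\rho$ and on the gains $f$ and $g$, and never on $N$, $m$, the frequency or the altered weights. Constants with a subscript keep their value. As in \cite{V}, $\kappa\equiv(1-\rho)/\rho$.

\section{The Model}\label{chap:model}

Fix $f<0$ and $g<0$. A \emph{flock} of size $N\geq2$ is a choice of weights $\rho_1,\dots,\rho_{N-1}\in[0,1)$, together with $\rho_N=0$. The deviation $z_k$ of agent $k\in\{1,\dots,N\}$ from its place in the formation obeys
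\begin{equation}
\ddot z_k=\Big(f+g\frac{d}{dt}\Big)\big\{z_k-(1-\rho_k)z_{k-1}-\rho_kz_{k+1}\big\},
\label{eq:model}
\end{equation}
and the orbit $z_0(t)$ of the leader is given. (A weight $\rho_k=1$ would cut the tail off from the leader.) Given $\rho\in[0,1)$, call an agent $k<N$ \emph{reweighted} if $\rho_k\neq\rho$. Let $\F_\rho(N,m)$ be the set of flocks with at most $m$ reweighted agents. The system of \cite{V} is the only member of $\F_\rho(N,0)$.

After rescaling time we may assume that $f=-1$ and $g=-b$ with $b>0$. Substituting $z_k=a_k(\nu)e^{\nu t}$ with $a_0=1$ gives the equations for the \emph{frequency responses} $a_k$:
\begin{equation}
(1+\sigma)a_k=(1-\rho_k)a_{k-1}+\rho_ka_{k+1},\qquad \sigma=\sigma(\nu)\equiv\frac{\nu^2}{1+b\nu}.
\label{eq:ak}
\end{equation}
The reduced Laplacian $P$ is the $N\times N$ tridiagonal matrix whose $k$-th row has entries $-(1-\rho_k),\,1,\,-\rho_k$. Let $S$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $-\sqrt{\rho_k(1-\rho_{k+1})}$. Corresponding principal submatrices of $P$ and $S$ have the same characteristic polynomial. Hence the eigenvalues $\lambda_1\leq\dots\leq\lambda_N$ of $P$ are real, and Cauchy's interlacing theorem applies. If $d$ rows and the same $d$ columns of $P$ are deleted, the eigenvalues $\lambda_j'$ of what remains satisfy
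\begin{equation}
\lambda_j\leq\lambda_j'\leq\lambda_{j+d}\qquad(1\leq j\leq N-d).
\label{eq:interlace}
\end{equation}

\begin{prop} (See \cite[Theorem 2]{HMHS}.) For every flock, $0<\lambda_j\leq2$, $\det P=\prod_k(1-\rho_k)$, and
\[
a_N(\nu)=\frac1{p(\sigma(\nu))}\qquad\text{where}\qquad p(\sigma)\equiv\prod_{j=1}^N\Big(1+\frac{\sigma}{\lambda_j}\Big).
\]
\label{prop:product}
\end{prop}

\noindent{\bf Proof:} Gaussian elimination of $S$, starting from the last row, has the pivots $1-\rho_k>0$. This gives the determinant and $\lambda_1>0$. Gershgorin's theorem for $P$ gives $\lambda_N\leq 2$. By Cramer's rule $a_N=\prod_k(1-\rho_k)/\det(P+\sigma I)$. \QED

The eigenvalues of the system (\ref{eq:model}) are the roots of $\nu^2+b\lambda_j\nu+\lambda_j=0$. They have negative real part, so every flock is \emph{asymptotically stable}.

\section{Stability of Reweighted Flocks}\label{chap:stability}

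\begin{defn} (\cite{V}) Let $A_N\equiv\sup_{\omega\in\mathbb R}|a_N(i\omega)|$. For followers starting at rest with $z_k(0)=0$, and $z_0(t)=t$ for $t\geq0$, let $Z_N^{(l)}\equiv\sup_{t>0}|\frac{d^l}{dt^l}(z_N-z_0)|$. A sequence of flocks is `harmonically stable' if $\limsup A_N^{1/N}\leq1$. It is `impulse stable' if $\limsup\,(Z_N^{(l)})^{1/N}\leq1$ for $l=0,1,2$.
\end{defn}

For $0<\rho<\frac12$ let $\mu_\pm(i\omega)$, with $|\mu_-|\leq|\mu_+|$, be the roots of
\begin{equation}
\rho\mu^2-(1+\sigma(i\omega))\mu+(1-\rho)=0.
\label{eq:mu}
\end{equation}
For $\rho=0$ let $\mu_-=1/(1+\sigma)$. The function $|\mu_-(i\omega)|$ is continuous, equals 1 at $\omega=0$, exceeds 1 for small $\omega>0$, and tends to 0 at infinity (\cite[Appendix]{V}; for $\rho=0$ this is immediate). Define $R>1$ and $B(N,m)$ by
\[
\begin{array}{lll}
R\equiv\max_{\omega>0}|\mu_-(i\omega)|,\quad& B(N,m)\equiv(m+1)R^{N/(2m+1)}\quad&\text{if }0\leq\rho<\frac12,\\[2mm]
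R\equiv\kappa^{-1/2},& B(N,m)\equiv(m+1)R^{N/(m+1)}&\text{if }\frac12<\rho<1.
\end{array}
\]
Here is the main result.

\begin{theo} Fix $f,g<0$ and $\rho\in[0,1)\setminus\{\frac12\}$. There are constants $c$ and $C$ such that for all $N\geq2$ and $0\leq m\leq N-1$:\\
i): Every flock in $\F_\rho(N,m)$ has $A_N\geq c\,B(N,m)$.\\
ii): Some flock in $\F_\rho(N,m)$ has $A_N\leq C\,B(N,m)$. If $\rho>0$, that flock satisfies $\sup_\omega|a_k(i\omega)|\leq C\,B(N,m)$ for every agent $k$.
\label{theo:main}
\end{theo}

The flocks in ii) are explicit. Their weights depend on $N$ and $m$, and are exponentially close to 0 or 1 when $N/m$ is large. The next two results hold for arbitrary weights, with constants that depend only on $f$ and $g$.

\begin{theo} Every flock satisfies $\sqrt{\lambda_j}\geq c\,j/A_N$ for $1\leq j\leq N$. In particular $A_N\geq cN$.
\label{theo:slow}
\end{theo}

\begin{theo} Every flock satisfies $A_N\leq C(1+NZ_N^{(0)})$ and $Z_N^{(l)}\leq CN^{3/2}A_N$ for $l=0,1,2$. So a sequence of flocks is harmonically stable if and only if it is impulse stable.
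\label{theo:impulse}
\end{theo}

Inspecting $B(N,m)$ now gives three thresholds.

\begin{cory} Fix $f,g<0$, $\rho\in[0,1)\setminus\{\frac12\}$ and a sequence $m=m(N)\leq N-1$. One can choose flocks in $\F_\rho(N,m)$\\
i): that are asymptotically, harmonically and impulse stable, if and only if $m\to\infty$;\\
ii): with $A_N$ bounded by a power of $N$, if and only if $\liminf\, (m\log N)/N>0$;\\
iii): with $A_N={\cal O}(N)$, if and only if $\liminf m/N>0$.
\end{cory}

\section{The Slow Modes}\label{chap:slow}

We prove Theorem \ref{theo:slow}. By the maximum principle $|a_N|\leq A_N$ in the right half plane, so $\log(A_N/|a_N|)$ is a nonnegative harmonic function there. Applying Harnack's inequality to it would lose a factor $\log A_N$. We avoid the loss by showing that the resonance peaks are narrow: at a distance of order $1/A_N$ from the imaginary axis, the bound $A_N$ can be replaced by a fixed power of $1+A_N|\nu|$.

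\begin{lem} $\sum_j\lambda_j^{-1}\leq b^2(1+2b^2)A_N^2$.
\label{lem:trace}
\end{lem}

\noindent{\bf Proof:} Put $\beta=b\sqrt{\lambda_1}$ and $t_j=\lambda_1/\lambda_j\in(0,1]$. Proposition \ref{prop:product} gives
\[
|a_N(i\sqrt{\lambda_1})|^2=\frac{1+\beta^2}{\beta^2}\prod_{j\geq2}\frac{1+\beta^2}{(1-t_j)^2+\beta^2}.
\]
Since $(1-t_j)^2\leq1-t_j$, the $j$-th factor is at least $1+t_j/(1+\beta^2)$. Therefore $\beta^2A_N^2\geq\sum_{j\geq1}t_j/(1+\beta^2)$. Divide by $\lambda_1$ and use $\beta^2\leq2b^2$. \QED

Put $T\equiv C_*A_N$, where $C_*\geq1$ is a large constant depending only on $b$. Because $A_N\geq a_N(0)=1$, we may take $T$ as large as the following estimates require. By the Lemma we may also assume that $\sum_j\lambda_j^{-1}\leq T^2/18$.

\begin{prop} $|a_N(\nu)|\leq C|1+T\nu|^3$ whenever $\re\nu\geq2/T$.
\label{prop:narrow}
\end{prop}

\noindent{\bf Proof:} By the maximum principle it suffices to take $\re\nu=2/T$. If $|\nu|\geq T^{-2/3}$, then $|a_N|\leq T\leq|1+T\nu|^3$. So let $|\nu|\leq T^{-2/3}$.

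Near the origin use the coordinate $z=i\nu/\sqrt{1+b\nu}=i\nu+{\cal O}(\nu^2)$, whose inverse is $\nu=-iz-\frac b2z^2+{\cal O}(z^3)$. Then
\[
1/a_N=q(z)\equiv\prod_j(1-z^2/\lambda_j).
\]
All zeros of $q$ are real, so $|q(x+iy)|$ increases with $y\geq0$. It is also even in $x$. Put $h=1/T$ and $X=2T^{-2/3}$. For large $T$ the points under consideration have $\im z\geq h$ and $|z|\leq2|\nu|\leq X$. It is therefore enough to show that
\begin{equation}
|q(x+ih)|\geq c\,(1+Tx)^{-3}\qquad(0\leq x\leq X).
\label{eq:q}
\end{equation}

For $0<x\leq X$ the point $z=x+ibx^2$ has $\re\nu=\frac b2x^2+{\cal O}(x^3)>0$. Hence
\[
|q(x+ibx^2)|\geq1/T.
\]
Moreover $bX^2\leq h/2$ for large $T$. We deduce bounds at height $h/2$ for three kinds of $x$. At $x=0$ we have $|q(ih/2)|\geq1$. At $x=X$ we have $|q(X+ih/2)|\geq1/T\geq(1+TX)^{-3}$. If $x=\sqrt{\lambda_j}\leq X$, then raising the imaginary part from $bx^2$ to $h/2$ multiplies $|z-\sqrt{\lambda_j}|$ by $h/(2bx^2)$ and decreases no other linear factor of $q$. So $|q(x+ih/2)|\geq1/(2bT^2x^2)$.

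Thus $|q(x+ih/2)|\geq c(1+Tx)^{-3}$ at both ends of $[0,X]$ and at every zero of $q$ between them. Lemma \ref{lem:concave} turns this into (\ref{eq:q}). \QED

\noindent{\bf Proof of Theorem \ref{theo:slow}:} The function $a_N$ has no zeros or poles in the right half plane. So by the Proposition
\[
u(\nu)\equiv\log|p(\sigma(\nu))|+3\log|1+T\nu|+C
\]
is positive and harmonic for $\re\nu>2/T$. Since $\sigma(3/T)\leq9/T^2$, we have $p(\sigma(3/T))\leq e^{1/2}<2$. This shows both that $u(3/T)\leq C$ and that $\sigma(3/T)<\lambda_1$. By Harnack's inequality for a half plane, $u(y)/(y-2/T)$ is nonincreasing for real $y>2/T$. Hence
\[
\log p(\sigma(y))\leq u(y)\leq CTy\qquad(y\geq3/T).
\]
The function $\sigma$ increases from 0 to $\infty$ on the positive axis. Choose $y$ with $\sigma(y)=\lambda_j$. Then $3/T<y\leq b\lambda_j+\sqrt{\lambda_j}\leq C\sqrt{\lambda_j}$, while $p(\lambda_j)\geq2^j$. So $j\leq CT\sqrt{\lambda_j}$. For the last statement take $j=N$ and use $\lambda_N\leq2$. \QED

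\section{Harmonic Stability: the Lower Bound}\label{chap:lower}

We prove Theorem \ref{theo:main} i). Let $J\subset\{1,\dots,N-1\}$ be a set of exactly $m$ indices that contains all reweighted agents. Theorem \ref{theo:slow} will be used in the form
\begin{equation}
\lambda_1\cdots\lambda_d\geq(d!)^2(c/A_N)^{2d}.
\label{eq:prodlow}
\end{equation}

\noindent{\bf Proof for $\rho>\frac12$:} Delete from $P$ the rows and columns in $J\cup\{N\}$. What remains is a direct sum of Toeplitz blocks of total size $N-m-1$. A block of size $n$ has determinant $\sum_{i=0}^n\rho^i(1-\rho)^{n-i}\geq\rho^n$. By (\ref{eq:interlace}), $\prod_{j>m+1}\lambda_j\geq\rho^{N-m-1}$. On the other hand $\det P\leq(1-\rho)^{N-m-1}$ by Proposition \ref{prop:product}. Therefore
\[
\lambda_1\cdots\lambda_{m+1}\leq\kappa^{N-m-1}.
\]
Compare this with (\ref{eq:prodlow}) for $d=m+1$ and use $d!\geq(d/e)^d$. We obtain $A_N\geq c(m+1)\kappa^{-N/(2m+2)}$. \QED

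\noindent{\bf Proof for $\rho<\frac12$:} Mark the quantities of the unaltered flock with a superscript 0, and choose $\omega_*>0$ with $|\mu_-(i\omega_*)|=R$. We need two facts:
\[
\lambda_1^0\geq\lambda_*\equiv1-2\sqrt{\rho(1-\rho)}>0\qquad\text{and}\qquad|a_N^0(i\omega_*)|\geq cR^N.
\]
For $\rho=0$ they hold because $\lambda_j^0=1$ and $a_N^0=\mu_-^N$. For $\rho>0$ the first is contained in \cite[Proposition 4.1]{V}. The second follows from \cite[Proposition 5.4]{V}, by which the nonzero numbers $a_N^0/\mu_-^N$ tend to a nonzero limit at each fixed $\omega>0$.

Deleting the rows and columns in $J$ from $P$ and from $P^0$ leaves the same matrix. By (\ref{eq:interlace}), $\lambda_*\leq\lambda_j^0\leq\lambda_{j+m}$ for $j\leq N-m$. Both $P$ and $P^0$ have trace $N$, so
\[
\sum_{j=1}^{N-m}|\lambda_{j+m}-\lambda_j^0|=\sum_{j>N-m}\lambda_j^0-\sum_{j\leq m}\lambda_j\leq2m.
\]
Since $\sigma(i\omega_*)$ is not real, $\phi(\lambda)\equiv\log|1+\sigma(i\omega_*)/\lambda|$ is bounded and Lipschitz on $[\lambda_*,2]$. Hence
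\[
\sum_{j>m}\phi(\lambda_j)\leq\sum_{j=1}^N\phi(\lambda_j^0)+Cm.
\]
For $j\leq m$ use $e^{-\phi(\lambda_j)}\geq c\lambda_j$. Proposition \ref{prop:product} now gives
\[
A_N\geq|a_N(i\omega_*)|\geq c^{m+1}R^N\lambda_1\cdots\lambda_m.
\]
By (\ref{eq:prodlow}) with $d=m$, we get $A_N^{2m+1}\geq c^{2m+1}(m!)^2R^N$. Finally $(m!)^{2/(2m+1)}\geq c(m+1)$. \QED

\section{Harmonic Stability: the Examples}\label{chap:examples}

We prove Theorem \ref{theo:main} ii). Since $a_k(0)=1$ and $|a_k(-i\omega)|=|a_k(i\omega)|$, only $\omega>0$ matters. Fix $\Omega$ so that $|1+\sigma(i\omega)|\geq2$ for $\omega\geq\Omega$. At such frequencies (\ref{eq:ak}), applied where $|a_k|$ is largest, shows that all $|a_k|\leq1$. From here on, and in the Appendix, we take $0<\omega\leq\Omega$. In that range
\begin{equation}
\sigma=\frac{-\omega^2}{1+ib\omega},\qquad c\omega^2\leq|\sigma|\leq\omega^2,\qquad\im\sigma\geq c\omega^3.
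\label{eq:sigma}
\end{equation}

If $\rho_1,\dots,\rho_{N-1}$ are positive, the flock is a chain of masses and springs. Define stiffnesses and masses by
\[
s_1=1,\qquad s_{k+1}=\frac{\rho_k}{1-\rho_k}\,s_k,\qquad w_k=s_k+s_{k+1},\qquad W=\sum_{k=1}^Nw_k.
\]
Note that $s_{N+1}=0$. Multiplying (\ref{eq:ak}) by $w_k$ gives
\begin{equation}
\sigma w_ka_k+s_k(a_k-a_{k-1})+s_{k+1}(a_k-a_{k+1})=0.
\label{eq:chain}
\end{equation}
An energy estimate (Lemma \ref{lem:energy}) then shows that
\begin{equation}
|a_k|\leq1+C\Big(W\sum_{i\leq k}s_i^{-1}\Big)^{1/2}.
\label{eq:energy}
\end{equation}

\noindent{\bf Proof for $\rho>\frac12$:} Let $n=\lceil N/(m+1)\rceil$. At each multiple $k$ of $n$ with $0<k<N$, choose $\rho_k/(1-\rho_k)=\kappa^{n-1}$. There are at most $m$ such agents. The stiffnesses now run through $1,\kappa^{-1},\dots,\kappa^{1-n}$ at most $m+1$ times. So $\sum s_i^{-1}\leq C(m+1)$ and $W\leq C(m+1)\kappa^{1-n}$. Since $n-1\leq N/(m+1)$, Equation (\ref{eq:energy}) gives the result. \QED

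Now let $\rho<\frac12$. Put $R(\omega)\equiv\max\{1,|\mu_-(i\omega)|\}$ and $D\equiv2/(1-2\rho)$. Fix $\omega_0\in(0,\min\{\Omega,1/D\}]$ so small that
\[
R(\omega)\leq R^{1/2}\quad\text{and}\quad e^{D\omega^2}\leq R\qquad\text{for }\omega\leq\omega_0.
\]
For $m=0$, Lemma \ref{lem:ratios} gives $|a_k|\leq CR^N$: use part iii) below $\omega_0$ and part ii) above it. So assume $m\geq1$. We turn the first $L$ agents into a low pass filter whose cut-off frequency is of order $K^{-1/2}$, where $K>1$ will be chosen later.

If $\rho>0$, take $K=\kappa^{\ell-1}$ with $\ell$ an integer, and set
\[
\rho_k=\frac K{1+K}\qquad\text{for }k=1,\ 1+\ell,\ \dots,\ L\equiv1+(m-1)\ell,
\]
omitting any of these indices that are $\geq N$. At each of these agents the stiffness jumps from 1 to $K$, and it decays geometrically back to 1 at the next. Hence $\sum_{i\leq \min\{L,N\}}s_i^{-1}\leq Cm$ and $W\leq CmK$. By (\ref{eq:energy}),
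\begin{equation}
|a_k|\leq Cm\sqrt K\qquad(k\leq\min\{L,N\}).
\label{eq:front}
\end{equation}

If $\rho=0$, we may assume that $2m\leq N$. Otherwise replace $m$ by $\lfloor N/2\rfloor$, which changes $B(N,m)$ by a bounded factor. Put $L\equiv2m$ and use the Chebyshev nodes
\begin{equation}
\rho_{2j-1}=1-\epsilon_j,\qquad\epsilon_j=\frac1K\sin^2\frac{(2j-1)\pi}{4m}\qquad(1\leq j\leq m).
\label{eq:nodes}
\end{equation}

\begin{prop} Suppose that $\rho=0$ or $L<N$, and let $\theta\equiv\min\{\omega,\sqrt K\omega^2\}$. For $L\leq k\leq N$, with constants independent of $K$:\\
i): $|a_k|\leq Cm\sqrt K\,e^{DN\omega^2}$ if $\omega\leq\omega_0$;\\
ii): $|a_k|\leq C\,(m\sqrt K+\sqrt m/\omega)\,e^{DN\omega^2-c_1m\theta}$ if $\omega\leq\omega_0$;\\
iii): $|a_k|\leq(C_1\omega^{-9}/K)^m\,R(\omega)^N$.
\label{prop:filter}
\end{prop}

\noindent{\bf Proof:} For $\omega\leq\omega_0$, Lemma \ref{lem:ratios} iii) gives $|a_k|\leq e^{DN\omega^2}|a_L|$. If $\rho=0$, items i) and ii) then follow from Lemma \ref{lem:cheb}. If $\rho>0$, item i) follows from (\ref{eq:front}). For ii), apply Lemma \ref{lem:energy} ii) at the first $m-1$ reweighted agents. In the notation of that Lemma,
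\[
|\sigma|K|a_L|^2\leq H_L\leq e^{-c(m-1)\theta}H_1\leq CmKe^{-cm\theta}.
\]
Together with (\ref{eq:sigma}) this proves ii).

For iii), go from the leader to agent $k$. We cross $m$ reweighted agents, the first of which is agent 1. Each contributes a factor at most $C\omega^{-3}/K$ by Lemma \ref{lem:ratios} i). Each is followed by a run of unaltered agents, to which Lemma \ref{lem:ratios} ii) applies. \QED

\noindent{\bf Proof for $\rho<\frac12$:} Put $n=2N/(2m+1)\geq1$. Then $N=mn+n/2\leq2mn$ and $B(N,m)=(m+1)R^{n/2}$. Let $\eta=\min\{\omega_0,c_1/(2D)\}$. For $\eta/n\leq\omega\leq\Omega$ we have
\begin{equation}
\omega^{-9}R(\omega)^n\leq\max\big\{(n/\eta)^9R^{n/2},\ \omega_0^{-9}R^n\big\}\leq C_2R^n.
\label{eq:middle}
\end{equation}
Choose $C_0\geq\max\{1,C_1C_2\}$ so large that $c_1\sqrt{C_0R^x}\geq2Dx$ for all $x\geq1$. Let $K=C_0R^n$, rounded up to the next power of $\kappa$ if $\rho>0$. Then $m\sqrt K\leq CB(N,m)$.

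For $\rho>0$, Equation (\ref{eq:front}) takes care of the agents $k\leq L$, and of all agents if $L\geq N$. It remains to treat the agents covered by Proposition \ref{prop:filter}. There are three ranges of frequency.

If $\omega\leq\eta/n$ and $N\omega^2\leq1$, item i) gives $|a_k|\leq Cm\sqrt K$.

If $\omega\leq\eta/n$ and $N\omega^2>1$, use item ii). The choice of $\eta$ gives $2Dn\omega^2\leq c_1\omega$, and the choice of $C_0$ gives $2Dn\omega^2\leq c_1\sqrt K\omega^2$. So $DN\omega^2\leq c_1m\theta$. Also $\sqrt m/\omega\leq\sqrt{mN}\leq m\sqrt{2n}\leq Cm\sqrt K$. Again $|a_k|\leq Cm\sqrt K$.

If $\omega\geq\eta/n$, item iii) and (\ref{eq:middle}) give
\[
|a_k|\leq\big(C_1\omega^{-9}R(\omega)^n/K\big)^mR(\omega)^{n/2}\leq R^{n/2}.
\]
This completes the proof of Theorem \ref{theo:main}. \QED

\section{Impulse Stability}\label{chap:impulse}

We prove Theorem \ref{theo:impulse}. In the variable $\zeta=1/\nu$, Proposition \ref{prop:product} reads
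\[
G(\zeta)\equiv a_N(1/\zeta)=\prod_{j=1}^N\frac{\zeta(\zeta+b)}{\zeta(\zeta+b)+1/\lambda_j}=\frac{\zeta^N(\zeta+b)^N}{\prod_{r=1}^{2N}(\zeta-\zeta_r)}.
\]
The poles come in pairs with sum $-b$ and product $1/\lambda_j\geq\frac12$. So $-b<\re\zeta_r\leq-\min\{\frac b2,\frac1{2b}\}$. Since $G(-b-\zeta)=G(\zeta)$, we have $|G|\leq A_N$ on both of the lines $\re\zeta=0$ and $\re\zeta=-b$.

\vskip .1in
\noindent{\bf Proof of Theorem \ref{theo:impulse}:} The Laplace transform of $z_N-z_0$ is $(a_N-1)/\nu^2$. Hence for $\re\zeta>0$,
\[
|G(\zeta)-1|\leq Z_N^{(0)}|\nu|^2/\re\nu=Z_N^{(0)}/\re\zeta.
\]
In moving from $iy$ to $iy+1/N$, the modulus of the numerator of $G$ increases, and each $|\zeta-\zeta_r|$ grows by a factor at most $1+C/N$. So $|G(iy)|\leq C|G(iy+1/N)|\leq C(1+NZ_N^{(0)})$. This is the first inequality.

For the second, let $Y$ be the set of real numbers within distance $b\sqrt N$ of 0 or of some $\im\zeta_r$. The set $U=\{\zeta:-b\leq\re\zeta\leq0,\ \im\zeta\in Y\}$ is a union of disjoint rectangles of total perimeter at most $CN^{3/2}$, with all poles in its interior. Along a horizontal side, each of the $4N$ linear factors of $G$ has real part at most $b$ and constant imaginary part at least $b\sqrt N$ in absolute value. So its modulus varies by a factor at most $\sqrt{1+1/N}$. Therefore $|G|\leq e^2A_N$ on $\partial U$. Near $\zeta=0$ we also have $|G|\leq(C|\zeta|)^N\leq C|\zeta|^2$. Together these give $|\zeta^{-l}G|\leq CA_N$ on $\partial U$ for $l=0,1,2$.

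The function $(a_N-1)/\nu^2$ is regular at $\nu=0$. Summing its residues against $e^{\nu t}$ and using $d\nu/\nu^2=-d\zeta$, we find for $t>0$
\[
\frac{d^l}{dt^l}(z_N-z_0)=-\frac1{2\pi i}\oint_{\partial U}\zeta^{-l}G(\zeta)\,e^{t/\zeta}\,d\zeta.
\]
Here $|e^{t/\zeta}|\leq1$ on $U$, so the integrand is bounded near the boundary point $\zeta=0$ and the contour may pass through it. The integral is at most $CN^{3/2}A_N$ in modulus. \QED

\section{Appendix: Technical Results}\label{chap:tresults}

The first lemma was used in Section \ref{chap:slow}. The others use the notation and the frequency range of Section \ref{chap:examples}.

\begin{lem} Let $q$ be a polynomial with only real zeros, and let $h,T,X,\delta>0$. Suppose that $|q(x+ih/2)|\geq\delta(1+Tx)^{-3}$ at $x=0$, at $x=X$, and at every zero of $q$ in between. Then $|q(x+ih)|\geq\delta(1+Tx)^{-3}$ on all of $[0,X]$.
\label{lem:concave}
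\end{lem}

\noindent{\bf Proof:} The function $\log|u+ih|$ is convex on $[0,h]$ and concave on $[h,\infty)$. Let $\psi(u)$ equal it for $u\geq h$, and equal its tangent line $\log(\sqrt2h)+(u-h)/(2h)$ for $0\leq u\leq h$. Then $\psi$ is concave on $[0,\infty)$, and
\[
\log|u+ih/2|\leq\psi(u)\leq\log|u+ih|.
\]
For $v=u/h\in[0,1]$ the first inequality holds because $v^2+\frac14\leq\max\{2/e,2v\}\leq2e^{v-1}$.

Write $q(z)=\alpha\prod_r(z-x_r)$. The function
\[
\log|\alpha|+\sum_r\psi(|x-x_r|)+3\log(1+Tx)
\]
is at least $\log\delta$ at the points listed in the statement, and is concave between consecutive ones. So it is at least $\log\delta$ on $[0,X]$. Now use the upper bound for $\psi$. \QED

Part ii) of the next lemma is a discrete form of the energy decay argument familiar from Saint-Venant's principle.

\begin{lem} Suppose that $\rho_1,\dots,\rho_{N-1}>0$, and put
\[
E_k=\sum_{i\geq k}s_i|a_i-a_{i-1}|^2,\qquad V_k=\sum_{i\geq k}w_i|a_i|^2,\qquad H_k=E_k+|\sigma|V_k.
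\]
i): $H_1\leq CW$, and (\ref{eq:energy}) holds.\\
ii): If $s_k=1$ and $w_k\geq K$, then $H_{k+1}\leq e^{-c\theta}H_k$, where $\theta=\min\{\omega,\sqrt K\omega^2\}$.
\label{lem:energy}
\end{lem}

\noindent{\bf Proof:} i): Let $V=\sum_iw_i|a_i-1|^2$. Multiply (\ref{eq:chain}) by $\bar a_k-1$, sum by parts and divide by $\sigma$:
\[
V-\Big(\frac1{\omega^2}+\frac{ib}\omega\Big)E_1=-\sum_kw_k(\bar a_k-1).
\]
The right side has modulus at most $\sqrt{WV}$. The imaginary part gives $E_1\leq\frac\omega b\sqrt{WV}$. The real part then gives $\sqrt V\leq(1+\frac1{b\omega})\sqrt W$. Hence $E_1\leq(1+b\omega)W/b^2$ and $|\sigma|V_1\leq2\omega^2(V+W)\leq CW$. Finally $|a_k-1|^2\leq E_1\sum_{i\leq k}s_i^{-1}$ by Cauchy--Schwarz.

ii): Put $\Delta=a_k-a_{k-1}$. Multiply the $i$-th equation in (\ref{eq:chain}) by $\bar a_i$ and sum over $i\geq k$. Since $s_k=1$,
\[
E_k+\sigma V_k=|\Delta|^2-\Delta\bar a_k.
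\]
The argument of $\sigma$ is $\pi-\arctan(b\omega)$. Projecting onto the bisector of 1 and $\sigma$ shows that the left side has modulus at least $\sin(\frac12\arctan(b\omega))H_k\geq c\omega H_k$. Also $H_k-H_{k+1}\geq|\Delta|^2+|\sigma|K|a_k|^2$. Therefore
\[
c\omega H_k\leq\Big(1+\frac1{2\sqrt{|\sigma|K}}\Big)(H_k-H_{k+1}).
\]
By (\ref{eq:sigma}) this gives $H_k-H_{k+1}\geq c\theta H_k$. \QED

\begin{lem} Let $0\leq\rho<\frac12$ and $0\leq j\leq k\leq N$.\\
i): $|a_k|\leq C(1-\rho_k)\omega^{-3}|a_{k-1}|$ for $k\geq1$.\\
ii): If none of $j+1,\dots,k$ is reweighted, then $|a_k|\leq C\omega^{-6}R(\omega)^{k-j}|a_j|$.\\
iii): If none of $j+1,\dots,N$ is reweighted and $\omega\leq1/D$, then $|a_k|\leq e^{DN\omega^2}|a_j|$.
\label{lem:ratios}
\end{lem}

\noindent{\bf Proof:} i): The solution of (\ref{eq:ak}) is $a_k=r_1\cdots r_k$, where
\[
r_N=\frac1{1+\sigma},\qquad r_k=\frac{1-\rho_k}{1+\sigma-\rho_kr_{k+1}}.
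\]
By downward induction $\im r_k<0$ and $|r_k|\leq(1-\rho_k)/\im\sigma$. Now use (\ref{eq:sigma}).

ii): For $\rho=0$ each ratio involved equals $\mu_-$. Let $\rho>0$. The ratio $r_N$ is bounded, because $1+\sigma$ does not vanish for $0\leq\omega\leq\Omega$. So we may take $k<N$. By (\ref{eq:mu}), $\mu_+$ is bounded, $\mu_+\mu_-=\kappa$, and
\[
\im\sigma/\rho=\im(\mu_++\mu_-)=(1-\kappa/|\mu_+|^2)\im\mu_+.
\]
As $|\mu_+|^2\geq\kappa$, it follows that $\im\mu_+\geq c\omega^3$. Thus
\[
d_i\equiv a_{i+1}-\mu_+a_i=(r_{i+1}-\mu_+)a_i
\]
satisfies $c\omega^3|a_i|\leq|d_i|\leq C\omega^{-3}|a_i|$. At an unaltered agent $i<N$, Equation (\ref{eq:ak}) says that $d_i=\mu_-d_{i-1}$. So $d_k=\mu_-^{k-j}d_j$, and the claim follows.

iii): We show by downward induction that $|r_i-1|\leq D|\sigma|$ for $i>j$. Put $u_i=|1/r_i-1|$. Then $u_N=|\sigma|\leq(D-1)|\sigma|$. For $j<i<N$ the induction hypothesis gives
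\[
u_i\leq\frac{|\sigma|+\rho|1-r_{i+1}|}{1-\rho}\leq\frac{1+\rho D}{1-\rho}|\sigma|\leq(D-1)|\sigma|.
\]
Since $|\sigma|\leq D^{-2}$ we have $u_i\leq1/D$, and so $|r_i-1|\leq u_i/(1-u_i)\leq D|\sigma|$. Hence $|r_i|\leq e^{D\omega^2}$. \QED

\begin{lem} For $\rho=0$, the weights (\ref{eq:nodes}) and $\omega\leq\omega_0$, we have $|a_{2m}|\leq Cm\sqrt Ke^{-cm\theta}$, where $\theta=\min\{\omega,\sqrt K\omega^2\}$.
\label{lem:cheb}
\end{lem}

\noindent{\bf Proof:} Put $\tau=2\sigma+\sigma^2$. Here $|\sigma|\leq\frac14$, so $c\omega^2\leq|\tau|\leq C\omega^2$ and $\im\tau\geq c\omega^3$. Equation (\ref{eq:ak}) gives $a_{2j}=a_{2j-2}/(1+\tau/\epsilon_j)$. Comparing zeros and values at $\tau=0$,
\[
1/a_{2m}=\prod_{j=1}^m(1+\tau/\epsilon_j)={\cal T}_m(1+2K\tau),
\]
where ${\cal T}_m$ is the Chebyshev polynomial. In particular $\sum_j1/\epsilon_j=2Km^2$.

If $2Km^2|\tau|\leq\frac12$, the product has modulus at least $\frac12$, and $m\theta\leq m\omega\leq C$. The claim follows.

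Otherwise $\omega\geq c/(m\sqrt K)$, and hence $m\theta\geq c/(m\sqrt K)$. Write $v=1+2K\tau=\cosh(x+iy)$ with $x\geq0$. Then $|\im v|=\sinh x\,|\sin y|$ and $|v^2-1|=\sinh^2x+\sin^2y$. So
\[
\sinh x\geq\frac{|\im v|}{|v^2-1|^{1/2}}\geq\frac{cK\omega^3}{\sqrt K\omega\,(1+\sqrt K\omega)}\geq c\theta.
\]
Since $\theta$ is bounded, $x\geq c\theta$. Finally $|{\cal T}_m(v)|\geq\sinh mx\geq\frac12mx\,e^{mx/2}\geq c\,e^{cm\theta}/(m\sqrt K)$. \QED

\end{document}
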